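\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fp}{\mathfrak{p}}
\DeclareMathOperator{\ord}{ord}

\title{\LARGE \bf An All-or-Nothing Principle for the Identification of Protein Networks from One Observed Species}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reaction-diffusion models of protein networks are often fitted to a movie of one species, with the diffusivities, the rate constants and the hidden initial values all unknown. We ask when an exact fit forces the model to be the true one. We consider reversible binding networks with distinct diffusivities in two or more space dimensions. Under a combinatorial condition on the network, every solution obeys a dichotomy: either each concentration satisfies a polynomial differential equation in the space variables, or there is no such relation among the concentrations at all. It follows that a movie which satisfies no such equation determines the number of species, the reactions, the diffusivities and the rate constants, among networks of this class of any size. It also determines the initial values, up to an explicit finite-dimensional space that is usually zero. No genericity is required of the parameters, and one suitably irregular initial profile suffices. For an arbitrary topology we prove the same conclusion for a residual set of initial values, among networks that are no larger than the true one. Examples show that neither the distinctness of the diffusivities nor the combinatorial condition can be dropped. The results are applied to a signaling network for f-actin.
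\end{abstract}

\section{Introduction}

Microscopy usually records only one of the many species that take part in a signaling network. Yang and Tomlin \cite{YT} proposed to estimate everything else by least squares. They fitted the diffusivities, 48 rate constants and 32 initial profiles of a mass-action model to a movie of f-actin, and they read the quality of the fit as support for the network. This raises a question that is prior to any algorithm: \emph{if a model reproduces the movie of one species exactly, must it be the true model?} Without diffusion the answer is negative already for a single reversible binding (Section \ref{sec:sharp}).

Earlier uniqueness results are of three kinds. $(i)$ For \emph{well-mixed networks}, Craciun and Pantea \cite{CP} characterized when the full vector field determines the rate constants. Jeronimo, P\'erez Mill\'an and Solern\'o \cite{JPS} recovered the rate constants of certain known enzymatic networks from a few species. $(ii)$ \emph{Differential elimination} has been extended to PDEs by Browning et al.\ \cite{BTFB} and Byrne et al.\ \cite{BHO}, which are the closest works to ours. The former treats models that are linear in the hidden states and observes that spatial data can improve identifiability. The latter gives algorithms for polynomial models. Both test one given model at a time, and the elimination is costly even for three species. $(iii)$ In \emph{inverse problems}, coefficients of a $2\times2$ parabolic system have been recovered from one component, provided that both components are known at one time \cite{BCGY}. Coefficients and initial data of scalar equations have been recovered from one passive measurement \cite{Fe,CJL}. To our knowledge, none of these methods recovers an unknown nonlinear network with an unknown number of hidden species.

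In this article we give such a result, and it has two main features. First, it holds for all positive rate constants and all pairwise distinct diffusivities. This matters because binding networks are degenerate systems: they have conservation laws, and many species enter them only linearly. Second, for a class of networks that includes those of \cite{YT}, the only hypothesis on the solution is a condition on the movie itself. This is due to an all-or-nothing principle, which says that the solutions of such a network cannot be partially constrained.

The proof separates the linearized system into formal high-frequency waves, one for each diffusivity, and reads the reactions from the resonant interactions of these waves. Formal diagonalization and three-wave resonances are classical tools in the theory of integrable equations \cite{MSY,ZS}. Identification by interacting waves is the theme of \cite{KLU}. Here the waves are algebraic devices, and no experiment has to produce them.

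\section{Reaction-Diffusion Systems in Protein Networks}

Let $\Omega\subset\mathbb{R}^\eta$, $\eta\ge2$, be bounded, connected and smooth, and let $Q=\Omega\times(0,T)$. The concentrations $u=(u_1,\dots,u_N)$, $N\geq 2$, solve
\begin{equation}\label{rd}
\partial_t u-D\Delta u=r(u)\ \text{ in }Q,\qquad \partial_\nu u=0\ \text{ on }\partial\Omega\times(0,T),\qquad u(\cdot,0)=u^0,
\end{equation}
where $D=\operatorname{diag}(d_1,\dots,d_N)$ and $d_i>0$. By a \emph{network} we mean a mass-action system with the following properties:
\begin{enumerate}[(A)]
\item Every reaction is a reversible binding $j+l\rightleftharpoons m$, where $j=l$ is allowed. It has rate constants $k^+,k^->0$ and contributes $(k^+u_ju_l-k^-u_m)(e_m-e_j-e_l)$ to $r$.
\item The species can be ordered so that $m$ is later than $j$ and $l$ in each reaction.
\item Any two species are linked by a chain of reactions.
\end{enumerate}
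In the reaction $j+l\rightleftharpoons m$ we call $j$ and $l$ \emph{partners}, and we call them \emph{parts} of the complex $m$. A species that has a partner is \emph{active}, and $\cR$ is the set of active species. The other species are \emph{terminal} complexes. A network is \emph{simple} if every complex $c$ also satisfies:
\begin{enumerate}[(A)]
\setcounter{enumi}{3}
\item The complex $c$ binds none of its parts, and any binding of two parts of $c$ produces $c$.
\item The vectors $e_j+e_l$ of the reactions $j+l\rightleftharpoons c$ are linearly independent.
\end{enumerate}
For example, the phosphorylation cycle in \cite[Section 2]{YT} is simple. Polymerization and isomeric complexes are allowed in a network but not in a simple one. Condition (E) is the condition of \cite{CP} under which $r$ determines the constants $k^-$.

Write $r(u)=Au+\frac12B(u,u)$ with $B$ symmetric and bilinear. Let $B^i$ be the $i$th component of $B$, and set
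\[
B_{jl}=B(e_j,e_l),\qquad b_{jl}=-B^j_{jl},\qquad J=A+B(u,\cdot).
\]
Then $b_{jl}\ge0$, with strict inequality exactly for partners. For $m\notin\{j,l\}$ we have $B^m_{jl}\geq0$, with strict inequality exactly when $j+l\rightleftharpoons m$ is a reaction. For $i\ne m$ we have $A_{im}\geq0$, with strict inequality exactly when $i$ is a part of $m$. Moreover $B(e_c,\cdot)=0$ for terminal $c$, and
\begin{equation}\label{Bform}
B^i(x,e_j)=-b_{ij}x_i+\sum_{l:\ l+j\rightleftharpoons i}B^i_{lj}x_l\quad(j\ne i),\qquad B^i(x,e_i)=-\sum_l b_{il}x_l .
\end{equation}

\begin{lemma}\label{tri}
Let $S$ be a set of species that contains the parts of its members. If $B^i(x,e_j)=0$ for all $i\in S\cap\cR$ and all $j$, then $x_i=0$ for all $i\in S\cap\cR$.
\end{lemma}
\begin{proof}
Otherwise let $i$ be the first member of $S\cap\cR$ with $x_i\neq0$. If $i$ has a partner $j\ne i$, then $B^i(x,e_j)=-b_{ij}x_i\neq0$ by \eqref{Bform}. If its only partner is $i$, then $B^i(x,e_i)=-b_{ii}x_i\neq0$.
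\end{proof}

A \emph{solution} will always mean a bounded positive classical solution of \eqref{rd} with $u^0\in L^\infty(\Omega)^N$; see \cite{YT,Pi} for global existence. Solutions are real analytic in $Q$. Indeed, since $r$ is a polynomial, they extend holomorphically in $t=t_1+\mathrm{i}t_2$ \cite{He,Lu}. The extension solves the elliptic system $(\partial_{t_1}^2+\partial_{t_2}^2+D\Delta-\partial_{t_1})u+r(u)=0$, so it is analytic \cite{Mo}.

\begin{definition}
A smooth function $y$ is \emph{algebraic} if some nonzero polynomial, with constant real coefficients, in $y$ and its $x$-derivatives vanishes identically. Otherwise $y$ is \emph{transcendental}. A solution $u$ is \emph{free} if no such polynomial in $u_1,\dots,u_N$ and their $x$-derivatives vanishes identically on $Q$.
\end{definition}

Steady states, spatially constant solutions and solutions with a translation symmetry have algebraic components. The first main result says that nothing lies between the algebraic and the free case.

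\begin{theorem}\label{dich}
Let $u$ be a solution of a simple network with pairwise distinct diffusivities. Then either $u$ is free, or every polynomial in $u$ and its $x$-derivatives is an algebraic function.
\end{theorem}

The proof is given in Section \ref{sec:dich}. Free solutions are plentiful.

\begin{proposition}\label{gen}
\emph{(a)} In the setting of Theorem \ref{dich}, suppose that $u^0$ is smooth on a ball and that one of its components is transcendental there. Then $u$ is free.

\emph{(b)} For any network and any $0<I^L<I^U$, the initial values that give free solutions form a residual subset of the box $\{I^L\le u^0_i\le I^U\}$ with the $L^2$ metric.
\end{proposition}

The proof is in Appendix \ref{app:gen}. In (a), all the other components may be constant. Transcendental profiles are residual in $C^\infty$, and an explicit one for $\eta=2$ is $\sum_{n\geq1} x_1^n n^{-x_2}$ \cite{Os}.

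\section{Identifiability}

A \emph{model} consists of a network, its diffusivities, a solution $u$ and a row vector $f\ne0$. Its \emph{movie} is the scalar function $fu$. This may be the concentration of one species, or the total signal of a label carried by several species. The vector $f$ need not be known. The data of a second model carry hats, and its solution is denoted by $v$.

Call $w$ \emph{silent} if $w_i=0$ for $i\in\cR$ and, with $c$ running over the terminal complexes,
\begin{equation}\label{silent}
\partial_tw_c=d_c\Delta w_c+A_{cc}w_c,\qquad \partial_\nu w_c=0,\qquad \sum_cA_{ic}w_c=0\ \ (i\in\cR),\qquad fw=0 .
\end{equation}
Then $u+w$ solves the same equations as $u$ and has the same movie. Clearly $w=0$ if the vectors $(A_{ic})_{i\in\cR}$ are linearly independent. In general, expand \eqref{silent} in Neumann eigenfunctions of $-\Delta$. An eigenvalue $\lambda$ can contribute only if $d_c\lambda-A_{cc}=d_{c'}\lambda-A_{c'c'}$ for two terminal complexes $c\neq c'$. For distinct diffusivities the silent functions therefore form a finite-dimensional space, which is zero unless such a coincidence occurs.

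\begin{definition}
Two models are \emph{equivalent} if, after relabeling, they have the same species, reactions and diffusivities, and
\[
\hat r(sx)=s\,r(x)\ \text{ for all }x\in\mathbb{R}^N,\qquad \hat f=f/s,\qquad v=s(u+w)
\]
for some constant $s>0$ and some silent $w$.
\end{definition}

The constant $s$ is the unit of concentration. It equals $1$ if both movies record a single species in the same unit. Equivalent models have the same movie, so the following conclusions cannot be improved.

\begin{theorem}\label{main}
Consider two models, of any sizes, each with a simple network and pairwise distinct diffusivities. If their movies agree on a nonempty open subset of $Q$ and are transcendental, then the models are equivalent.
\end{theorem}

\begin{theorem}\label{rigid}
Consider a model with an arbitrary network of $N$ species, pairwise distinct diffusivities and a free solution. Every model with at most $N$ species whose movie agrees with $fu$ on a nonempty open subset of $Q$ is equivalent to it.
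\end{theorem}

Theorem \ref{main} follows from the other two. By Theorem \ref{dich} both solutions are free, and we apply Theorem \ref{rigid} with the larger model in the role of the first. We now develop the tools for Theorems \ref{dich} and \ref{rigid}.

\subsection{Formal waves}

In this subsection and the next, $r$ may be any quadratic map. Let $K$ be the field of quotients of real analytic functions on $Q$. Let $\Psi$ be the set of formal series $a=\sum_{k\le n}a_k$, where $a_k\in K(\xi)$ is homogeneous of degree $k$ in $\xi=(\xi_1,\dots,\xi_\eta)$. The variable $\xi$ stands for $\partial_x$, and the product in $\Psi$ is the composition
\[
aa'=\sum_\alpha\frac1{\alpha!}\,\partial_\xi^\alpha a\;\partial_x^\alpha a' .
\]
The highest nonzero term of $a$ is its principal symbol $\sigma(a)$, and the degree of that term is $\ord a$. We write $O(k)$ for a series of order at most $k$. A dot denotes the $t$-derivative of the coefficients.

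Inverses in $\Psi$ can be constructed term by term, so $\Psi$ is a skew field. The differential operators $K[\xi]$ form an Ore domain, whose quotient skew field lies in $\Psi$. Hence:
\begin{equation}\label{ore}
\text{the left $\Psi$-linear relations among rows over $K[\xi]$ are generated by $K[\xi]$-linear ones.}
\end{equation}

The linearization of \eqref{rd} at $u$ is $\partial_t-L$, where $L=D|\xi|^2+J$ and $|\xi|^2=\sum\xi_i^2$. For a row $e\in\Psi^{1\times N}$ put $\partial_te=\dot e+eL$. A column $\varphi\in\Psi^N$ is a \emph{wave} with \emph{generator} $\Gamma$ if
\[
\dot\varphi+\varphi\Gamma=L\varphi,\qquad \Gamma=\gamma|\xi|^2+O(0)\in\Psi,\qquad\gamma>0\text{ constant}.
\]

\begin{lemma}\label{modes}
Let the $d_i$ be distinct. There is a matrix
\[
W=I+Y/|\xi|^2+O(-3),\qquad Y_{jj}=0,\qquad Y_{ij}=J_{ij}/(d_j-d_i)\quad(i\neq j),
\]
whose columns $W_j$ are waves with generators $\Lambda_j=d_j|\xi|^2+O(0)$. The $m$th row $e$ of $W^{-1}$ satisfies $\partial_te=\Lambda_me$. Every left subspace of $\Psi^{1\times N}$ that is stable under $\partial_t$ is spanned by rows of $W^{-1}$.
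\end{lemma}
\begin{proof}
Set $W_{jj}=1$ and $\Lambda_j=d_j|\xi|^2+\sum_iJ_{ji}W_{ij}$. For $i\ne j$ the wave equation reads
\[
\dot W_{ij}+W_{ij}\Lambda_j-d_i|\xi|^2W_{ij}-\sum_{a\ne j}J_{ia}W_{aj}=J_{ij}.
\]
To leading order the left side multiplies $W_{ij}$ by $(d_j-d_i)|\xi|^2$, so these equations can be solved degree by degree. With $\Lambda=\operatorname{diag}(\Lambda_j)$ we get $\dot W+W\Lambda=LW$, which gives the statement about the rows.

Right multiplication by $W$ turns a stable subspace into one that is stable under $a\mapsto\dot a+a\Lambda$. Let $a$ be an element of minimal nonempty support, normalized by $a_j=1$. Then $\dot a+a\Lambda-\Lambda_ja$ has smaller support and so vanishes. If $a_i\ne0$ for some $i\ne j$, its $i$th entry would have principal symbol $(d_i-d_j)|\xi|^2\sigma(a_i)\ne0$. Hence $a$ is a coordinate vector. Elements of minimal support span the subspace, and the proof is complete.
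\end{proof}

Let $\cA$ be the ring of real polynomials in indeterminates $u_{i,\alpha}$, which stand for $\partial_x^\alpha u_i$. It carries the total derivatives $\partial_{x_i}$ and $\partial_t$, the latter defined by \eqref{rd}. The polynomials that vanish on the solution $u$ form a prime ideal $\fp$, which is stable under these derivatives. The quotient field $F$ of $\cA/\fp$ is a subfield of $K$.

The linearization of $p\in\cA$ at $u$ is the row $\dd p$ with entries $\sum_\alpha(\partial p/\partial u_{i,\alpha})(u)\,\xi^\alpha$. It satisfies $\dd(\partial_{x_i}p)=\xi_i\,\dd p$ and $\dd(\partial_tp)=\partial_t\,\dd p$. For $\cC\subset\cA$, let $\cM(\cC)$ be the left $\Psi$-span of $\{\dd p:p\in\cC\}$.

The differentials of $F$ are those of $\cA$ modulo $\dd\fp$. In characteristic zero, elements of a field are algebraically independent exactly when their differentials are linearly independent \cite[Chapter 16]{Ei}. Together with \eqref{ore}, this gives the following criterion for $q_1,\dots,q_n\in\cA$.
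\begin{quote}
(J) The functions $q_i(u)$ and all their $x$-derivatives are algebraically independent over $\mathbb{R}$ if and only if $\dd q_1,\dots,\dd q_n$ are $\Psi$-independent modulo $\cM(\fp)$.
\end{quote}

\subsection{Interaction of two waves}

Let $\cB$ be the space of series like those in $\Psi$, but with terms in $K(\xi,\zeta)$, where $\zeta$ is a second frequency. These are symbols of bilinear operators. For $a,a'\in\Psi$ and $h\in\cB$, put $a\otimes a'=a(\xi)a'(\zeta)$ and
\[
ah=\sum_\alpha\frac{(\partial^\alpha_\xi a)(\xi+\zeta)\,\partial_x^\alpha h}{\alpha!},\qquad
h\circ_1a=\sum_\alpha\frac{\partial_\xi^\alpha h\;\partial_x^\alpha a(\xi)}{\alpha!},\qquad
h\circ_2a=\sum_\alpha\frac{\partial_\zeta^\alpha h\;\partial_x^\alpha a(\zeta)}{\alpha!}.
\]
These formulas describe composition with $a$ in the output and in the two inputs, and they define three commuting module structures. We call $h$ \emph{split} if the denominator of each of its terms is a product of a polynomial in $\xi$, a polynomial in $\zeta$ and a polynomial in $\xi+\zeta$. All three operations preserve split series.

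Fix waves $\varphi,\psi$ with generators $\Gamma,\tilde\Gamma$ and constants $\gamma,\tilde\gamma$. Put $B(\varphi,\psi)=\sum B_{jl}\,\varphi_j\otimes\psi_l$, and define
\[
\partial_th=\dot h+h\circ_1\Gamma+h\circ_2\tilde\Gamma\qquad(h\in\cB).
\]
If $\Gamma_*=\gamma_*|\xi|^2+O(0)$ with $\gamma_*>0$, then
\begin{equation}\label{rho}
(\partial_t-\Gamma_*)h=\rho h-2\gamma_*(\xi+\zeta)\cdot\nabla_xh+Eh,\qquad \rho=\gamma|\xi|^2+\tilde\gamma|\zeta|^2-\gamma_*|\xi+\zeta|^2 .
\end{equation}
Here the first two products are pointwise, and $E$ does not raise the order. Since $\rho\ne0$, the map $\partial_t-\Gamma_*$ is bijective on $\cB$. In the same way $\partial_t-L$ is bijective on $\cB^N$.

We call $g\in\cB$ \emph{removable} for $\Gamma_*$ if $g=(\partial_t-\Gamma_*)h$ with $h$ split. In other words, solving for $h$ creates no pole on the resonance cone $\rho=0$. The next lemma is the main tool of the paper.

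\begin{lemma}\label{key}
Let $\cC\subset\cA$ be stable under the total derivatives. Suppose that $\cM(\cC)\varphi=0$ and $\cM(\fp)\psi=0$. If $e\in\cM(\cC)$ and $\partial_te=\Gamma_*e$, then $eB(\varphi,\psi)$ is removable for $\Gamma_*$.
\end{lemma}
\begin{proof}
Let $z\in\cB^N$ solve $(\partial_t-L)z=B(\varphi,\psi)$. Consider the commutative algebra
\[
K\oplus\varepsilon_1\Psi\oplus\varepsilon_2\Psi\oplus\varepsilon_1\varepsilon_2\cB,\qquad \varepsilon_1^2=\varepsilon_2^2=0,\qquad (\varepsilon_1a)(\varepsilon_2a')=\varepsilon_1\varepsilon_2\,a\otimes a' .
\]
On the last three summands, let $\partial_{x_i}$ act by left composition with $\xi_i$. Let $\partial_t$ act on them by $a\mapsto\dot a+a\Gamma$, by $a\mapsto\dot a+a\tilde\Gamma$, and as above, respectively. These are commuting derivations, and $U=u+\varepsilon_1\varphi+\varepsilon_2\psi+\varepsilon_1\varepsilon_2z$ solves $\partial_tU=D\Delta U+r(U)$. For $p\in\cA$, the coefficient of $\varepsilon_1\varepsilon_2$ in $p(U)$ is
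\[
\Phi(p)=(\dd p)z+\dd^2p(\varphi,\psi),
\]
where the second differential $\dd^2p(\varphi,\psi)$ is split. Since $U$ is a solution, $\Phi$ commutes with $\partial_{x_i}$ and $\partial_t$.

We claim that, for $p_n\in\cC$ and $\kappa_n\in K$,
\begin{equation}\label{welldef}
\sum_n\kappa_n\,\dd p_n=0\quad\Longrightarrow\quad\sum_n\kappa_n\Phi(p_n)=0 .
\end{equation}
The coefficients of the $\dd p_n$ lie in $F$, so we may assume that $\kappa_n\in F$. The derivation $\delta q=(\dd q)\psi$ vanishes on $\fp$ and therefore defines a derivation $F\to\Psi$. Apply $\delta$ to the identities $\sum_n\kappa_n(\partial p_n/\partial u_{i,\alpha})(u)=0$, take the tensor product on the left with $\xi^\alpha\varphi_i$, and sum over $i,\alpha$. The result is
\[
\sum_n\big((\dd p_n)\varphi\big)\otimes\delta\kappa_n+\sum_n\kappa_n\,\dd^2p_n(\varphi,\psi)=0 .
\]
The first sum is zero by hypothesis, and \eqref{welldef} follows.

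Thus $\Phi$ induces a $K[\xi]$-linear map on the $K$-span of $\dd\cC$. By \eqref{ore} it extends to a $\Psi$-linear map $\Phi:\cM(\cC)\to\cB$, which still commutes with $\partial_t$. Hence $(\partial_t-\Gamma_*)\Phi(e)=0$, and so $\Phi(e)=0$. Writing $e=\sum a_n\dd p_n$, we find that $ez=-\sum a_n\,\dd^2p_n(\varphi,\psi)$ is split. Finally, $(\partial_t-\Gamma_*)(ez)=eB(\varphi,\psi)$.
\end{proof}

The next two lemmas draw consequences from removability. They are the only places where $\eta\ge2$ is used.

\begin{lemma}\label{cone}
Let $g=g_k+O(k-1)$ be removable. Suppose that its term $g_k$ of degree $k$ has one of the forms
\[
p(\xi+\zeta)+\frac{\alpha}{|\xi|^2}+\frac{\beta}{|\zeta|^2}\qquad\text{or}\qquad p(\xi+\zeta)+\frac{\kappa}{|\xi|^2|\zeta|^2},
\]
with $p$ rational and $\alpha,\beta,\kappa\in K$. Then $p$ and the coefficients $\alpha,\beta$, or $\kappa$, vanish.
\end{lemma}
\begin{proof}
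We work over the algebraic closure of $K$. The polynomial $\rho$ does not vanish identically when one of $\xi,\zeta,\xi+\zeta$ is fixed at a nonzero value. A nonconstant polynomial in $\eta\geq 2$ variables has a nonzero root, so $\rho$ is coprime to every split denominator. Either $g_k=0$ or $g_k=\rho\,\sigma(h)$ with $h$ split. In both cases $g_k$ vanishes on $\{\rho=0\}$ wherever it is defined.

Fix $\omega$ such that $|\omega|^2\ne0$ and $p$ is regular at $\omega$. Since $\eta\ge2$, every pair $(a,a')$ equals $(|\xi|^2,|\omega-\xi|^2)$ for some $\xi$. Hence $p(\omega)+\alpha/a+\beta/a'$, or $p(\omega)+\kappa/(aa')$, vanishes along the line $\gamma a+\tilde\gamma a'=\gamma_*|\omega|^2$. The poles $a=0$ and $a'=0$ are distinct points of this line, and the claim follows.
\end{proof}

The \emph{$\xi$-degree} of a rational function is the degree in $\xi$ of its numerator minus that of its denominator. If all terms of $h$ have $\xi$-degree at most $n$, let $h^{[n]}$ be the termwise limit of $\lambda^{-n}h(\lambda\xi,\zeta)$ as $\lambda\to\infty$. The formulas above show that $ah$ and $h\circ_1a$ then have $\xi$-degree at most $n+\ord a$, with leading part $\sigma(a)(\xi)\,h^{[n]}$. The operation $\circ_2$ does not raise the $\xi$-degree.

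\begin{lemma}\label{degree}
Suppose that $\gamma_*=\gamma$ and that $g$ is removable. If $g$ has $\xi$-degree at most $0$ and $g^{[0]}$ does not depend on $\xi$, then $g^{[0]}=0$.
\end{lemma}

The proof is in Appendix \ref{app:deg}.

We return to networks with distinct diffusivities. The interaction of the waves $W_j$ and $W_l$, seen by the $m$th row of $W^{-1}$, is
\begin{equation}\label{G}
G^m_{jl}:=\big(W^{-1}B(W_j,W_l)\big)_m=B^m_{jl}+\frac{B^m(Y_j,e_l)}{|\xi|^2}+\frac{B^m(e_j,Y_l)}{|\zeta|^2}-\frac{(YB_{jl})_m}{|\xi+\zeta|^2}+O(-3),
\end{equation}
where $Y_j$ is the $j$th column of $Y$. Applying Lemma \ref{cone} in degree $0$ and then in degree $-2$ gives
\begin{equation}\label{van}
G^m_{jl}\text{ removable for }\Lambda_m\quad\Longrightarrow\quad B^m_{jl}=B^m(Y_j,e_l)=(YB_{jl})_m=0 .
\end{equation}

\subsection{The all-or-nothing principle}\label{sec:dich}

\begin{proof} (Theorem \ref{dich})
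By Lemma \ref{modes}, $\cM(\fp)$ is spanned by the rows of $W^{-1}$ with indices in some set $Z$. Let $S$ be the complement of $Z$. By (J), the solution is free if $Z$ is empty, and the second alternative holds if $S$ is empty. Suppose that neither set is empty. Lemma \ref{key} with $\cC=\fp$ shows that $G^m_{jl}$ is removable, so that \eqref{van} holds, for all $m\in Z$ and $j,l\in S$.

We first show that no species in $Z$ has a partner in $S$. Otherwise, let $m$ be the first species in $Z$ with a partner $l\in S$. There is no reaction $a+l\rightleftharpoons m$: the case $a\in S$ is excluded by $B^m_{al}=0$, and the case $a\in Z$ by the choice of $m$. By \eqref{Bform}, $B^m(x,e_l)=-b_{ml}x_m$ for all $x$. Thus $B^m(Y_l,e_l)=0$ gives $J_{ml}=0$. But $A_{ml}=0$ by (D), so $J_{ml}=-b_{ml}u_m<0$. This is a contradiction.

By (C), some reaction involves both $S$ and $Z$. Its two reactants lie in the same set, and they cannot lie in $S$ by \eqref{van}. So they lie in $Z$, and their product $c$ lies in $S$. Let $x$ be the vector $Y_c$ with its entries in $S$ replaced by zero. For $a\in Z$ we have $B^a(\cdot,e_c)=0$, and hence $x_a=A_{ac}/(d_c-d_a)$. The support of $x$ is therefore the set of parts of $c$ that lie in $Z$.

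We now compute $G^m_{cc}$, for $m\in Z$, down to degree $-4$. Decompose $W_c=W_c^S+W_c^Z$ according to the entries. The mixed terms in $B(W_c,W_c)$ vanish. For $j,l\in S$, the symbol $\beta_{jl}=(W^{-1}B_{jl})_m$ is $O(-3)$ by \eqref{van}. Since $W_c^S=e_c+O(-2)$ and $W_c^Z=x/|\xi|^2+O(-3)$, we obtain
\[
G^m_{cc}=\beta_{cc}(\xi+\zeta)+\frac{B^m(x,x)}{|\xi|^2|\zeta|^2}+O(-5).
\]
Lemma \ref{cone}, applied in degrees $-3$ and $-4$, gives $B^m(x,x)=0$ for all $m\in Z$.

By (D), only reactions with product $c$ contribute to $B(x,x)$. Hence
\[
\sum k^+x_jx_l\,(e_j+e_l)=0,
\]
where the sum runs over the reactions $j+l\rightleftharpoons c$ with $j,l\in Z$. This sum is not empty and all its coefficients are nonzero, which contradicts (E).
\end{proof}

\subsection{Comparison of two models}

We first show that a free solution has no wave that is invisible in the movie.

\begin{lemma}\label{obs}
Under the hypotheses of Theorem \ref{rigid}, the rows $\dd(\partial_t^n fu)$, $n\ge0$, span $\Psi^{1\times N}$.
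\end{lemma}
\begin{proof}
Let $\cC$ consist of all total derivatives of $fu$. By Lemma \ref{modes}, $\cM(\cC)$ is spanned by the rows of $W^{-1}$ with indices in a nonempty set $S$. Since $\fp=0$, Lemma \ref{key} and \eqref{van} give
\[
B^m_{lj}=B^m(Y_l,e_j)=0\qquad\text{for }m\in S,\ l\notin S\text{ and all }j .
\]
In particular $S$ contains the parts of its members. Lemma \ref{tri} yields $J_{ml}=0$ for active $m\in S$ and $l\notin S$. For terminal $m\in S$ we also have $J_{ml}=A_{ml}+B^m(u,e_l)=0$, because $m$ is not a part of any complex.

If $S$ were a proper subset, some $m\in S$ and $l\notin S$ would occur in a common reaction. By \eqref{Bform}, $J_{ml}$ would then be a nonzero polynomial in $u$. Such a polynomial does not vanish on a free solution.
\end{proof}

\begin{proof} (Theorem \ref{rigid})
By analyticity, $fu=\hat fv$ on all of $Q$. We regard $(u,v)$ as one solution of the product system, and $\fp$ now denotes its ideal.

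\emph{Step 1: matching the waves.} Modulo $\cM(\fp)$, the rows $\dd u_1,\dots,\dd u_N$ are independent by (J). By Lemma \ref{obs} they lie in the span of the rows $\dd(\partial_t^n\hat fv)$, and hence in the span of $\dd v_1,\dots,\dd v_{\hat N}$. Since $\hat N\leq N$, it follows that $\hat N=N$ and that $\cM(\fp)$ is spanned by the rows of $(-P,\ I)$ for an invertible matrix $P$ over $\Psi$. This space is stable under $\partial_t$ and contains $(f,-\hat f)$, so
\begin{equation}\label{P}
\dot P+PL=\hat LP,\qquad \hat fP=f .
\end{equation}
Thus $PW_j$ is a nonzero wave of the second system with generator $\Lambda_j$. Its leading part is an eigenvector of $\hat D$ with eigenvalue $d_j$. After relabeling we therefore have $\hat D=D$, and Lemma \ref{modes} applies to the second system too.

The matrix $\pi=\hat W^{-1}PW$ satisfies $\dot\pi+\pi\Lambda=\hat\Lambda\pi$. Comparing principal symbols shows that $\pi=\operatorname{diag}(\pi_j)$, with $\pi_j\neq0$. Apply Lemma \ref{key} with $\cC=\fp$, the waves $(W_j,PW_j)$ and $(W_l,PW_l)$, and the $m$th row of $W^{-1}(-I,\ P^{-1})$. We conclude that
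\begin{equation}\label{g}
g^m_{jl}:=\Big(W^{-1}\big[P^{-1}\hat B(PW_j,PW_l)-B(W_j,W_l)\big]\Big)_m=\pi_m^{-1}\,\hat G^m_{jl}\circ_1\pi_j\circ_2\pi_l-G^m_{jl}
\end{equation}
is removable for $\Lambda_m$, for all $j,l,m$.

\emph{Step 2: the bindings.} Take $m=j$ in \eqref{g} and use $PW_j=\hat W_j\pi_j$. The series $g^j_{jl}$ has $\xi$-degree at most $0$. Only the diagonal entries of $W^{\pm1}$ and $\hat W^{\pm1}$ that involve $\xi$ contribute to its leading part, and the two factors $\sigma(\pi_j)^{\pm1}$ cancel there. This leading part is $(bW-\hat bPW)_{jl}(\zeta)$. By Lemma \ref{degree},
\begin{equation}\label{bW}
bW=\hat b\,\hat W\pi .
\end{equation}
So $b$ and $\hat b$ have the same zero rows, and the two networks have the same set $\cR$. For $l\in\cR$, the $l$th columns of $bW$ and $\hat b\hat W$ both have order exactly $0$. Reading \eqref{bW} in a row with $b_{jl}\neq0$, we obtain
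\begin{equation}\label{pil}
\pi_l=s_l+p_l/|\xi|^2+O(-3),\qquad s_l>0\text{ constant},\quad p_l\in K\qquad(l\in\cR).
\end{equation}

Now let $c$ be terminal, and choose a reaction $j+l\rightleftharpoons c$ of the first network. If $\ord\pi_c>0$, then $\sigma(g^c_{jl})=-B^c_{jl}\neq0$, contrary to Lemma \ref{cone}. Suppose that $\ord\pi_c<0$. The vector $Y_c$ has a nonzero active entry, so by Lemma \ref{tri} there are $m,a\in\cR$ with $B^m(e_a,Y_c)\ne0$. Since $B_{ac}=\hat B_{ac}=0$, formulas \eqref{G} and \eqref{g} give $\sigma(g^m_{ac})=-B^m(e_a,Y_c)/|\zeta|^2$. This again contradicts Lemma \ref{cone}. Hence $\ord\pi_c=0$, and
\[
g^c_{jl}=s_js_l\hat B^c_{jl}\,(\pi_c^{-1})(\xi+\zeta)-B^c_{jl}+O(-2).
\]
Lemma \ref{cone} in degrees $0$ and $-1$ shows that $\pi_c=s_c+O(-2)$ with a constant $s_c>0$.

Replace each $v_i$ by $v_i/s_i$, and transform $\hat r$, $\hat f$ and $P$ accordingly. This preserves the signs of the coefficients of $\hat r$, and it leaves $g^m_{jl}$ unchanged. We now have $P=I+X$ with $X=O(-2)$. By \eqref{P}, $\hat f=f$. The degree $0$ term of \eqref{g} gives $\hat B=B$. In particular, the two networks have the same reactions.

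\emph{Step 3: the active species.} Put $w=v-u$ and $M=\hat J-J=\hat A-A+B(w,\cdot)$. Let $X^0$ be the term of degree $-2$ of $X$. From \eqref{P},
\begin{equation}\label{X}
\dot X+XL-\hat LX=M,\qquad\text{and in degree $0$,}\qquad (d_j-d_i)|\xi|^2X^0_{ij}=M_{ij}.
\end{equation}
In particular $M_{ii}=0$. By \eqref{X} and \eqref{pil}, the entries in the active rows of $X^0$ are $K$-multiples of $|\xi|^{-2}$. The series $g^m_{jl}$ is now $O(-2)$, and its term of degree $-2$ is
\[
B^m\big(X^0(\xi)e_j,e_l\big)+B^m\big(e_j,X^0(\zeta)e_l\big)-\big(X^0(\xi+\zeta)B_{jl}\big)_m .
\]
The first two terms involve only the active rows of $X^0$, so Lemma \ref{cone} applies. It gives
\begin{equation}\label{XB}
B(X^0e_j,e_l)=0,\qquad X^0B_{jl}=0\qquad\text{for all }j,l .
\end{equation}
By Lemma \ref{tri} the active rows of $X^0$ vanish, and hence so do those of $M$. Differentiating these rows of $M$ in $x$ and $t$ and using Lemma \ref{tri} again, we see that $w_i$ is constant for $i\in\cR$. Each polynomial $v_i-u_i-\text{const}$ with $i\in\cR$ then lies in $\fp$, so the active rows of $X$ vanish to all orders.

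Let $c$ be terminal, and let $\chi^c$ be the $c$th row of $|\xi|^2X^0$. For active $a$ we have $\chi^c_a=M_{ca}/(d_a-d_c)$. For terminal $c'\ne c$ we have $M_{cc'}=0$, and so $\chi^c_{c'}=0$. If $i$ is a part of $c$, the $(i,c)$ entry of the first equation in \eqref{X} reads $\sum_{c'}\hat A_{ic'}X_{c'c}=0$, with $c'$ terminal. Its term of degree $-2$ gives $\chi^c_c=0$. Combining this with \eqref{XB}, we have
\begin{equation}\label{chi}
\chi^c\text{ is supported in }\cR,\qquad \sum_{m:\ j+l\rightleftharpoons m}k^+\big(\chi^c_m-\chi^c_j-\chi^c_l\big)=0\quad\text{for all partners }j,l .
\end{equation}

\emph{Step 4: the constants $w_i$ vanish.} Suppose not, and let $i$ be the first active species with $w_i\ne0$. Let $\Pi$ be the set of complexes of which $i$ is a part. If $j\ne i$ is a partner of $i$, then $0=M_{ij}=(\hat A-A)_{ij}-b_{ij}w_i$ by \eqref{Bform}, and so $j\in\Pi$. Each element of $\Pi$ is formed from $i$ and an earlier partner of $i$. Hence the first partner of $i$ is $i$ itself, and all its other partners lie in $\Pi$.

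No $m\in\Pi$ is a part of $i$, so
\[
M_{mi}=\sum_{l:\ l+i\rightleftharpoons m}B^m_{li}w_l-b_{mi}w_m\qquad(m\in\Pi).
\]
We go through $\Pi$ in increasing order and show by induction that $w_l$ has the strict sign of $w_i$ for every partner $l$ of $i$. At each stage the sum above has that sign. If $m$ is active, then $M_{mi}=0$, so $m$ is a partner of $i$ and $w_m$ has that sign too. If $m$ is terminal, then $M_{mi}\ne0$.

The last element $c$ of $\Pi$ cannot be a partner of $i$. It is therefore terminal, and $\chi^c_i\neq0$. Put $\chi=\chi^c/\chi^c_i$, and let $l$ be the last partner of $i$ with $\chi_l>0$. By \eqref{chi}, some product $m$ of $i+l$ has $\chi_m\ge\chi_i+\chi_l>0$, and this $m$ is active. It is then a partner of $i$ that is later than $l$, a contradiction.

So $w_i=0$ on $\cR$, and $M=\hat A-A$. The active rows and the diagonal of $M$ vanish. The terminal rows of $A$ and $\hat A$ have no off-diagonal entries. Hence $\hat A=A$ and $\hat r=r$. Subtracting the equations for $u$ and $v$ shows that $w$ is silent.

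\emph{Step 5: the scale factors are equal.} In the original variables we have shown that
\[
\hat A_{im}=\frac{s_i}{s_m}A_{im},\qquad \hat B^m_{jl}=\frac{s_m}{s_js_l}B^m_{jl}.
\]
Both networks obey the counting rules
\[
\sum_{i\ne m}A_{im}=-2A_{mm},\qquad \sum_{m\notin\{j,l\}}B^m_{jl}=\frac{b_{jl}}{1+\delta_{jl}} .
\]
Therefore
\[
\sum_{i\ne m}A_{im}(s_i-s_m)=0,\qquad \sum_{m\notin\{j,l\}}B^m_{jl}(s_m-s_j)=0 .
\]
The set on which $s_i$ is maximal thus contains the parts of each of its members, and every complex of which one of its members is a part. By (C) it contains all species.
\end{proof}

\subsection{Necessity of the assumptions}\label{sec:sharp}

\emph{Distinct diffusivities.} Consider $1+2\rightleftharpoons3$ with $d_1=d_3$ and with the movie $u_1$. For any $\hat k^-\in(0,k^-)$, set
\[
v_1=u_1,\qquad v_2=u_2+\frac{k^--\hat k^-}{k^+},\qquad v_3=\frac{k^-}{\hat k^-}(u_1+u_3)-u_1 .
\]
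Then $k^+v_1v_2-\hat k^-v_3=k^+u_1u_2-k^-u_3$, and $u_1+u_3$ solves the heat equation. So $v$ is a solution with constants $k^+,\hat k^-$ and the same movie. The same formulas apply to spatially constant solutions for any diffusivities, which is the failure in the well-mixed case.

\emph{Simplicity in Theorems \ref{dich} and \ref{main}.} Take a reaction $1+1\rightleftharpoons2$ with both constants equal to $1$. For $0<\delta<\min(3,d_2)$, add two complexes, labeled $+$ and $-$, and the reactions $1+2\rightleftharpoons\pm$ with
\[
k^+_\pm=1\mp\delta/3,\qquad k^-_\pm=3\pm\delta,\qquad d_\pm=d_2\mp\delta .
\]
Let $\phi$ solve $\partial_t\phi=d_2\Delta\phi-3\phi$ with Neumann conditions. Take its initial value in $C_c^\infty(\Omega)$, small, and transcendental on a ball. Substitution shows that
\[
u_1=1,\qquad u_2=1+\phi+\Delta\phi,\qquad u_\pm=k^+_\pm\big(1/k^-_\pm\pm\phi/\delta\big)
\]
is a positive solution, for any $d_1$. It is not free, although $u_2$ is transcendental. The movie $u_2$ does not depend on $\delta$ or on $d_1$.

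\emph{The size bound in Theorem \ref{rigid}.} A terminal complex can be split into two identical copies without changing the movie.

\section{Example: biochemical regulation of f-actin}

Consider the signaling network from EphA2 to f-actin in \cite[Appendix B]{YT}. There Ephrin-A1 is a prescribed input. We make one change and treat it as a diffusing species, so that there are 34 species and 24 reversible reactions.

There are two active complexes, $p$EphA2/Ephrin-A1 and polymerized actin. Each is formed by one reaction and binds none of its parts. The other eleven complexes are terminal. Each of them is formed by two reactions, in which one enzyme binds one of two forms of its substrate, and these two forms do not bind each other. No pair of species forms two different complexes, and no species binds itself. Conditions (A)--(E) follow.

Nine of the terminal complexes have a part that belongs to no other terminal complex. These parts are Rho, ROCK, U, ARHGAP22, WAVE2, Arp2/3, LIMK, $p$Cofilin and unpolymerized actin. The remaining two complexes have different sets of parts. Hence the vectors $(A_{ic})_{i\in\cR}$ are linearly independent, and the only silent function is zero.

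Suppose that the true diffusivities are distinct and that the f-actin movie is transcendental. By Proposition \ref{gen}, the latter holds if the initial values are smooth and the Ephrin-A1 profile alone is transcendental. Then the restriction of the movie to any open subset of $Q$ determines all 34 diffusivities, all 48 rate constants and all 34 initial profiles, up to relabeling. With exact data and a parameter box that contains the true values, a least-squares problem as in \cite{YT} therefore has no other global minimizer. Moreover, no different network with at most 34 species fits the movie exactly. Neither does any larger simple network with distinct diffusivities.

\section{Conclusion}

We have shown that a solution of a simple binding network with distinct diffusivities is either algebraic in every component or free of differential relations in space. In the second case one scalar movie determines the network, its parameters and its initial values, up to the unit of concentration and the silent functions. For free solutions, the true model is the unique smallest one whatever its topology. These are uniqueness statements for exact data, and they give no stability estimate for noisy data. The proofs do not cover one space dimension or irreversible reactions.

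\appendix
\section{Proof of Lemma \ref{degree}}\label{app:deg}

Write $g=(\partial_t-\Gamma_*)h$ with $h$ split. Since $\gamma_*=\gamma$, the polynomial $\rho=(\tilde\gamma-\gamma)|\zeta|^2-2\gamma\,\xi\cdot\zeta$ has $\xi$-degree $1$. The operator in \eqref{rho} is
\[
Eh=\dot h-\gamma\Delta_xh+h\circ_1(\Gamma-\gamma|\xi|^2)+h\circ_2(\tilde\Gamma-\tilde\gamma|\xi|^2)-(\Gamma_*-\gamma|\xi|^2)h ,
\]
and it does not raise the $\xi$-degree. The terms of $h$ satisfy
\[
h_k=\rho^{-1}\big(g_{k+2}+2\gamma(\xi+\zeta)\cdot\nabla_xh_{k+1}-(Eh)_{k+2}\big).
\]
By downward induction on $k$, they all have $\xi$-degree at most $-1$. Taking leading parts in \eqref{rho} gives
\[
-2\gamma\,(\xi\cdot\zeta+\xi\cdot\nabla_x)\,h^{[-1]}=g^{[0]} .
\]
If $g^{[0]}\ne0$, then $\sigma(g^{[0]})=-2\gamma\,(\xi\cdot\zeta)\,\sigma(h^{[-1]})$. Because $h$ is split, the denominator of $\sigma(h^{[-1]})$ is a polynomial in $\xi$ times a polynomial in $\zeta$. For $\eta\ge2$ the polynomial $\xi\cdot\zeta$ is irreducible, so it is coprime to this denominator. It must then divide the numerator of $\sigma(g^{[0]})$, which depends only on $\zeta$. This is impossible. \qed

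\section{Proof of Proposition \ref{gen}}\label{app:gen}

(a) If $u$ is not free, then each $u_i$ satisfies a polynomial equation in its $x$-derivatives, by Theorem \ref{dich}. By interior parabolic regularity, $u$ is smooth up to $t=0$ inside the ball. Hence each $u_i^0$ satisfies the same equation there, contrary to the hypothesis.

(b) Fix distinct monomials $q_1,\dots,q_n\in\cA$. Let $\mathcal{O}$ be the set of $u^0$ in the box for which the functions $q_1(u),\dots,q_n(u)$ are linearly independent. On a short time interval, the solutions with data in the box are uniformly bounded. On that interval the map $u^0\mapsto u$ is continuous from $L^2$ to $C^\infty_{\rm loc}$. By analyticity, independence can be tested there, so $\mathcal{O}$ is open.

To prove density, fix distinct points $x^1,\dots,x^n\in\Omega$. The $q_a$ are linearly independent polynomials. By prescribing jets at these points, we can therefore find a smooth $\bar u$ in the box with $\det\big(q_a(\bar u)(x^{a'})\big)_{a,a'}\ne0$. For any smooth $u^0$ in the box, the corresponding determinant for $(1-\epsilon)u^0+\epsilon\bar u$ is a nonzero polynomial in $\epsilon$. It is nonzero for all small $\epsilon>0$, and it remains nonzero along the solution for small $t$. Thus $\mathcal{O}$ is dense.

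There are countably many finite sets of monomials, so Baire's theorem completes the proof. The same determinant argument shows that transcendental profiles are residual in $C^\infty$. \qed

\end{document}
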